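# A Short Proof of Oracle Efficiency for Additive Quantile Regression with Boundary-Corrected Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng, De Gooijer and Zerom proposed a two-step kernel estimator for the components of an additive conditional quantile and stated that it is oracle efficient for absolutely regular data. We give a short, self-contained proof that covers their whole range of dimensions, smoothness orders and bandwidths, and allows slower mixing. We assume a rectangular support, uniformly regular densities bounded away from zero, Lipschitz kernels with exponential tails, and the usual kernel bias bounds up to the boundary. Some addition to the original conditions is unavoidable: an example shows that the statement is false without boundary correction. The proof cuts the sample space into boxes and checks that each box holds nearly the expected number of observations. It needs no chaining and quotes no Bahadur representation.

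**Keywords:** Absolute regularity; Additive models; Boundary kernels; Local polynomial; Oracle efficiency; Quantile regression.

## 1 Introduction

Let $(X_i,Y_i)$ be a strictly stationary sequence with $X_i\in\mathbb R^d$, $d\ge2$. For a fixed $0<\alpha<1$, consider the model

$$Y_i=Q(X_i)+\mathcal E_i,\qquad Q(x)=c+q_1(x_1)+\dots+q_d(x_d),\tag{1.1}$$

where $\mathbb P(\mathcal E_i\le0\mid X_i)=\alpha$ and $\mathbb Eq_j(X_{i,j})=0$. An estimator of $q_u$ is oracle efficient if it behaves, to first order, as though $c$ and the other components were known.

For conditional means, Kim, Linton and Hengartner (1999) obtain this property from a kernel pilot followed by one backfitting step. For quantiles and independent data, Horowitz and Lee (2005) obtain it from a series pilot, and Lee, Mammen and Park (2010) analyze backfitting by chaining. Kong, Linton and Xia (2010) prove a uniform Bahadur representation under mixing and apply it to marginal integration. Cheng, De Gooijer and Zerom (2009), henceforth CDZ, extend the construction of Kim *et al.* to quantiles of dependent data. Their main result, Theorem 3.2, is its oracle efficiency. Their argument uses twelve lemmas, three of which are taken from a companion paper (see Cheng and De Gooijer, 2023). Our numbering and comments refer to the March 2009 version of CDZ.

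In this paper we reprove that theorem. As printed it fails because of boundary bias, so we prove it under the regularity conditions described in Remark 1.

The difficulty is that the pilot error depends on the data and appears inside an indicator function. We handle it with a fixed partition of the range of $(X,\mathcal E)$ into boxes. If every box holds nearly the expected number of observations, then so does every union of boxes, even one chosen after seeing the data. The region under the graph of the pilot error is nearly such a union. As a result, the leading term of that error need only be controlled through integrals, and one second-moment calculation bounds all of them.

The tools are familiar, and we prove the versions that we use. They are convexity (Pollard, 1991; Niemiro, 1992), monotone bracketing (Bahadur, 1966), blocking (Yu, 1994) and the counting of index gaps (Yoshihara, 1976). Controlling unions of cells through single cells is standard for histograms (Devroye and Györfi, 1985). The only concentration result we quote is Bernstein's inequality for independent variables.

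Dependence is measured by the absolute regularity coefficient $\pi(k)$ of $Z_i=(X_i,\mathcal E_i)$. This is the total variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge k}$ and the product of their laws.

Section 2 treats the pilot and Section 3 the second step. Section 4 gives the counterexample, and Section 5 concludes. All proofs are in the two Appendices.

## 2 The pilot estimator

Write $x_{-j}$ for $x$ without its $j$th coordinate, and let $f$ and $f_{-j}$ be the densities of $X_i$ and $X_{i,-j}$. Put $q_j^*=c+q_j$, so that

$$\int Q(x)f_{-j}(x_{-j})\,dx_{-j}=q_j^*(x_j).\tag{2.1}$$

Let $\rho(s)=s(\alpha-1\{s<0\})$ and $l_x(y)=h^{-d}L((x-y)/h)$. Let $v_x(y)$ be the vector of monomials of degree less than $p$ in $(y-x)/h$, with the constant first. The local polynomial estimator $\hat Q(x)$ is the first coordinate of a minimizer of

$$\frac1n\sum_{i=1}^n l_x(X_i)\,\rho\big(Y_i-\beta^Tv_x(X_i)\big).\tag{2.2}$$

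Let $K_n(x_j,y_j)$ denote $h_1^{-1}K((x_j-y_j)/h_1)$ or a boundary-corrected version of it. Define $L_{1n}$ and $L_{2n}$ likewise, with bandwidth $h_2$, from kernels $L_1$ on $\mathbb R^{d-1}$ and $L_2$ on $\mathbb R^d$. The density estimators are $\hat f(x)=n^{-1}\sum_iL_{2n}(x,X_i)$ and $\hat f_{-j}(x_{-j})=n^{-1}\sum_iL_{1n}(x_{-j},X_{i,-j})$. The pilot estimators of CDZ are

$$\hat c=\frac1n\sum_{i=1}^n\hat Q(X_i),\qquad \hat q_j^*(x_j)=\frac1n\sum_{i=1}^nK_n(x_j,X_{i,j})\hat F_j(X_i),\qquad \hat F_j=\frac{\hat f_{-j}\hat Q}{\hat f}.\tag{2.3}$$

We also put $F_j=f_{-j}Q/f$ for $j\ge1$, and $F_0=Q$, $\hat F_0=\hat Q$.

### 2.1 Asymptotic behavior

The letters $C$ and $c_0$ denote positive generic constants. The following conditions include the kernel $K_e$ and the bandwidth $h_e$ of the second step.

**A1.** The support of $X_i$ is $[0,1]^d$. Each $q_j$ has $p\ge2$ continuous derivatives on $[0,1]$. On its support, $f$ is bounded away from zero and has bounded derivatives up to an integer order $\bar p>pd/(p+1)$.

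**A2.** For $|e|\le\bar e$, where $\bar e>0$, the conditional density $g(e|x)$ of $\mathcal E_i$ is bounded and Lipschitz in $e$, uniformly in $x$. The function $g_0(x)=g(0|x)$ is bounded away from zero.

**A3.** (i) Each of the five scaled kernels $\mathsf K(x,y)$, with bandwidth $\lambda$ and dimension $k$, is Lipschitz in $x$ and satisfies
$$|\mathsf K|+\lambda|\nabla_x\mathsf K|\le C\lambda^{-k}\exp(-c_0|x-y|/\lambda).$$
The kernels $L$ and $K_e$ are nonnegative, and positive at the origin.

(ii) Uniformly over the support,
$$\int_0^1K_n(x_j,y_j)q_j^*(y_j)\,dy_j-q_j^*(x_j)=O(h_1^p),\qquad |\mathbb E\hat f-f|+|\mathbb E\hat f_{-j}-f_{-j}|=O(h_2^{\bar p}).$$

**A4.** $\pi(k)=O(k^{-\theta})$ for some $\theta\ge\max\{8,2p+2\}$. The densities of $(X_1,X_{1+k})$, $k\ge1$, are uniformly bounded.

**A5.** $h_e\asymp n^{-1/(2p+1)}$, $h_1=h_en^{-\varepsilon_0/2}$, $h_2\asymp n^{-1/(d+\bar p)}$ and $h\asymp n^{-\kappa}$, where
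$$\frac1{2p+1}<\kappa<\frac{2p+3}{3d(2p+1)},\qquad 0<(d+1)\varepsilon_0<\frac1{2p+1}-\frac1\theta .$$

**Remark 1.** The smoothness orders and bandwidths are those of CDZ, with their "sufficiently small" $\varepsilon_0$ made explicit. Their condition C4 forces $\theta\ge10$ and $\theta>2p+3$, so our mixing requirement is weaker. The other restrictions in their C5 are not needed.

We add three things to their conditions C1–C9.

- The first is the rectangular support, together with the positivity and uniformity in A1, A2 and A4. CDZ use bounds of this kind without listing them, when they divide by $\hat f(X_i)$ and invert a local design matrix at every observation.
- The second is the kernel regularity A3(i), which the Gaussian kernel satisfies. CDZ impose smoothness only on $L$ and $K_e$.
- The third is A3(ii). CDZ apply these bias bounds at every observation, but uncorrected kernels give them only away from the boundary. Section 4 shows that A3(ii) cannot be omitted.

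**Remark 2.** Boundary kernels of orders $p$ and $\bar p$ satisfy A3(ii), by Taylor's formula (see Gasser, Müller and Mammitzsch, 1985). To construct one, add to the given kernel a polynomial times a fixed smooth bump at the origin. Choose the coefficients to solve the moment equations over the support. The matrix of this system is uniformly positive definite and Lipschitz in $x/\lambda$, so A3(i) is preserved.

We write $P$ for integration over $z=(y,e)$ under the law of $Z_1$, with any data-dependent integrand held fixed. The empirical measure is $P_n$, and $\nu_n=P_n-P$. We use two order symbols:

- $A_n\lesssim B_n$ means that $|A_n|\le B_n(\log n)^C$ for some $C$, with probability tending to one.
- $A_n\ll B_n$ means that $|A_n|\le B_nn^{-c_0}$ for some $c_0>0$, with probability tending to one.

The oracle rate and the pilot rate are
$$a=(nh_e)^{-1/2}\asymp h_e^p,\qquad r=(nh_1)^{-1/2}=an^{\varepsilon_0/4}.$$

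**Proposition 2.1.** *Under A1–A5, for $0\le j\le d$ there are nonrandom functions $\Gamma_j(x,z)$, depending on $n$, such that*
$$P\Gamma_j(x,\cdot)=0,\qquad \sup|\Gamma_j|\lesssim n^{1/2},\qquad \sup_z\int|\Gamma_j(x,z)|\,dx\lesssim1,\tag{2.4}$$
*and $\sup_x|\hat F_j(x)-F_j(x)-P_n\Gamma_j(x,\cdot)|\ll a$.*

**Proposition 2.2.** *Under A1–A5, $\hat c-c\ll a$. For $1\le j\le d$ there are random absolutely continuous functions $\Delta_j$ on $[0,1]$ with $\sup|\hat q_j^*-q_j^*-\Delta_j|\ll a$ and*
$$\int_0^1\big(|\Delta_j|+h_1|\Delta_j'|\big)\lesssim r,\tag{2.5}$$
$$\int_0^1\omega_n\Delta_j\lesssim n^{-1/2}\quad\text{for each nonrandom sequence with }\sup|\omega_n|\lesssim1.\tag{2.6}$$
*The same $\Delta_j$ serve simultaneously for all leave-one-out versions of the pilot.*

Thus the pilot error may be slightly larger than $a$, but its weighted averages are much smaller.

## 3 Oracle efficiency

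Fix $u$ and $x_u\in[0,1]$. Put $l(y)=h_e^{-1}K_e((x_u-y_u)/h_e)$ and $v(y)=V((x_u-y_u)/h_e)$, where $V(t)=(1,t,\dots,t^{p-1})^T$. Using either the full or the leave-one-out pilot, form
$$Y_i^*=Y_i+(d-2)\hat c-\sum_{j\ne u}\hat q_j^*(X_{i,j}).$$
The two-step estimator $\hat q_u^e(x_u)$ is the first coordinate of a minimizer of $\sum_il(X_i)\rho(Y_i^*-\beta^Tv(X_i))$. The oracle estimator $\hat q_u^{oracle}(x_u)$ uses $q_u(X_{i,u})+\mathcal E_i$ in place of $Y_i^*$.

### 3.1 Asymptotic behavior

Both estimators minimize a criterion of the form
$$\frac1n\sum_{i=1}^nl(X_i)\,\rho\big(q_u(X_{i,u})+\mathcal E_i-t_i-\beta^Tv(X_i)\big).\tag{3.1}$$
Let $\beta_0^Tv$ be the Taylor polynomial of $q_u$ at $x_u$, and put $R(y)=\beta_0^Tv(y)-q_u(y_u)$. Define
$$B=P[lg_0vv^T],\qquad S=P_n[lv(1\{e\le0\}-\alpha)]+P[lvg_0R].$$
Neither quantity depends on the shifts $t_i$.

**Proposition 3.1.** *Assume A1–A5. Let $t_1,\dots,t_n$ be random variables with*
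$$\max_i\Big|t_i-\sum_{j\ne u}\Delta_j(X_{i,j})\Big|\ll a,$$
*where the $\Delta_j$ are any random absolutely continuous functions satisfying (2.5) and (2.6). Then every minimizer $\hat\beta$ of (3.1) satisfies $\hat\beta-\beta_0+B^{-1}S\ll a$.*

**Theorem 3.2.** *Under A1–A5 there is $c_0>0$ such that, for any choice of the minimizers,*
$$\sqrt{nh_e}\,\big(\hat q_u^e(x_u)-\hat q_u^{oracle}(x_u)\big)=O_{\mathbb P}(n^{-c_0})=o_{\mathbb P}(1).\tag{3.2}$$

In particular, the two-step estimator inherits any limit law of the oracle estimator at this scale, including its bias and variance.

**Remark 3.** Proposition 3.1 of CDZ states an expansion that is uniform over all shifts $|t_i|\le Cr_n$, where $r_n=an^{\varepsilon_0/2}$, and that involves the shifts only through their mean. This cannot hold. For compactly supported $K_e$, take $t_i=r_n$ inside the smoothing window and $t_i=0$ outside. The estimate then moves by $r_n$, while the mean shift is of order $h_er_n$. This is why our proposition uses the structure of the shifts.

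## 4 A boundary example

Take $d=p=\bar p=2$, $\alpha=1/2$ and independent observations. Let $X_i$ be uniform on the unit square, and let $Y_i=1+\mathcal E_i$ with $\mathcal E_i$ standard normal and independent of $X_i$. Let $K=K_e=L_1$ be the biweight kernel on $[-1,1]$, and let $L=L_2=K\otimes K$, all without boundary correction. Choose the bandwidths as in A5.

For all small $\varepsilon_0$, conditions C1–C9 of CDZ hold, since independence allows an arbitrarily large $\theta$. All our conditions except A3(ii) hold as well.

**Proposition 4.1.** *In this example, $\sqrt{nh_e}\,\big(\hat q_1^e(1/2)-\hat q_1^{oracle}(1/2)\big)\to\infty$ in probability.*

The failure occurs at an interior point. A fraction of order $h_1$ of the observations in the window have their *other* coordinate near the boundary, where the pilot is inconsistent.

## 5 Concluding remarks

The second step uses the pilot only through the approximation in Proposition 2.2. Proposition 3.1 therefore applies to any other pilot with the same properties, however it depends on the sample. The limit law of the pilot, Theorem 2.1 of CDZ, is neither used nor reproved here. We make no claim for unbounded covariates or discontinuous kernels.

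## Appendix: Proofs

Appendix A proves the results stated above. It uses four elementary lemmas, which are proved in Appendix B.

## Appendix A

Put $m=\lceil n^{1/\theta}\rceil$. The interval for $\kappa$ is nonempty only if $3d<2p+3$, so $d\le p$. Hence $\bar p>d-d/(p+1)>d-1$, that is, $\bar p\ge d$. Since $a=O(n^{-2/5})$ and $m=O(n^{1/8})$, conditions A4 and A5 give

$$\begin{gathered}
h_2^{-d}\lesssim n^{1/2},\qquad h_2^{\bar p}\lesssim n^{-1/2},\qquad (nh^d)^{-1}\ll a^{4/3}\ll n^{-1/2},\\
h^p+h_1^p\ll a,\qquad m\lesssim a^{-1/3},\qquad \sqrt{m/n}=a\sqrt{mh_e}\ll a.
\end{gathered}\tag{A.1}$$

We use the criteria (2.2) and (3.1) only through their subgradients. Multiplying $L$ and $K_e$ by a Lipschitz cut-off, equal to one for $|t|\le\log^2n$ and to zero for $|t|\ge2\log^2n$, changes these subgradients uniformly by $O(n^{-2})$. The same is true of $S$ and $B$. We therefore make this cut-off. Then $|y-x|\lesssim h$ and $|v_x|\lesssim1$ on the support of $l_x$, and similarly for $l$ and $v$.

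### Proof of Proposition 2.1

Let $\beta_x^Tv_x$ be the Taylor polynomial of $Q$ at $x$, and put $R_x=\beta_x^Tv_x-Q$. A subgradient of (2.2) at $\beta_x+b$ is
$$\Psi_x(b)=P_n\big[l_xv_x(1\{e\le R_x+b^Tv_x\}-\alpha)\big].$$
Put $S_x=P_n[l_xv_x(1\{e\le0\}-\alpha)]$, $B_x=P[l_xg_0v_xv_x^T]$ and $\delta=a^{2/3}$. We claim that
$$\sup_{x,\ |b|\le\delta}|\Psi_x(b)-S_x-B_xb|\ll a.\tag{A.2}$$

Let $(x',b')$ be the point nearest to $(x,b)$ in a grid of mesh $n^{-2}$. Replacing the common factor $l_xv_x$ in (A.2) by $l_{x'}v_{x'}$ costs $\lesssim h^{-d-1}n^{-2}\lesssim n^{-1}$. Let $w$ be the positive or negative part of a coordinate of $l_{x'}v_{x'}$. On the support of $w$, both $s=b^Tv_x$ and $R_x+b^Tv_x$ lie between
$$s^\pm=b'^Tv_{x'}\pm\xi,$$
for a nonrandom $\xi\lesssim h^p+n^{-1}$.

Apply Lemma 4. Its integral term is $\lesssim\xi+\delta^2\ll a$. There are polynomially many functions $\psi_{w,s^\pm}$, so Lemma 2, with $M=h^{-d}$ and $\sigma^2=h^{-d}\delta$, gives
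$$\max|\nu_n\psi_{w,s^\pm}|\lesssim\sqrt{\frac\delta{nh^d}}+\sqrt{\frac mn}+\frac m{nh^d}\ll a$$
by (A.1). This proves (A.2).

The summands of $S_x$ are centered, so Lemma 2 with $M=\sigma^2=h^{-d}$ gives $\sup_x|S_x|\ll\delta$. The eigenvalues of $B_x$ are bounded below uniformly in $x$. Indeed, $g_0f$ is bounded below, $L$ is positive near zero, and the support contains an orthant of a small ball about $x$. Lemma 1 now proves the case $j=0$, with
$$\Gamma_0(x,z)=e_1^TB_x^{-1}l_x(y)v_x(y)(\alpha-1\{e\le0\}),$$
where $e_1$ is the first unit vector. It also gives $\sup|\hat Q-Q|\ll\delta$. Together with Lemma 2 for $M=\sigma^2=n^{1/2}$, this yields
$$\sup|\hat Q-Q|+\sup|\hat f-\mathbb E\hat f|+\sup|\hat f_{-j}-\mathbb E\hat f_{-j}|\lesssim n^{-1/4}.\tag{A.3}$$
So far A3(ii) has not been used.

For $j\ge1$, expand $\hat f_{-j}\hat Q/\hat f$ to first order about $(f_{-j},Q,f)$. By (A.1), (A.3) and A3(ii), the quadratic remainder and the density biases are $\lesssim n^{-1/2}\ll a$. The linear term is $P_n\Gamma_j(x,\cdot)$, up to an error $\ll a$, where
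$$\Gamma_j=\frac{f_{-j}}f\,\Gamma_0+\frac Qf\big\{L_{1n}(x_{-j},y_{-j})-\mathbb E\hat f_{-j}\big\}-\frac{f_{-j}Q}{f^2}\big\{L_{2n}(x,y)-\mathbb E\hat f\big\}.$$
Here the coefficients and expectations are evaluated at $x$. The bounds (2.4) follow from A3(i) and (A.1). □

### Proof of Proposition 2.2

For a bounded nonrandom function $\varphi(y)$ with values in a separable Hilbert space, define
$$\mu_j\varphi=\nu_n[\varphi F_j]+\frac1{n^2}\sum_{i,i'}\varphi(X_i)\Gamma_j(X_i,Z_{i'}).$$
Put $\chi(z')=\int\varphi(y)\Gamma_j(y,z')f(y)\,dy$ and $H(z,z')=\varphi(y)\Gamma_j(y,z')-\chi(z')$. Then $P\chi=0$, the function $H$ is centered in each argument, and
$$\mu_j\varphi=\nu_n[\varphi F_j+\chi]+\frac1{n^2}\sum_{i,i'}H(Z_i,Z_{i'}).$$
By (2.4), $\sup\|\chi\|\lesssim\sup\|\varphi\|$ and $\sup\|H\|\lesssim n^{1/2}\sup\|\varphi\|$. Lemma 3 and Markov's inequality give
$$\|\mu_j\varphi\|\lesssim n^{-1/2}\sup\|\varphi\|.\tag{A.4}$$

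Set $\Delta_j(x_j)=\mu_j[K_n(x_j,\cdot)]$. Lemma 2 gives $\sup_{x_j}P_n|K_n(x_j,\cdot)|\lesssim1$. By (2.1) and A3(ii), $P[K_n(x_j,\cdot)F_j]=q_j^*(x_j)+O(h_1^p)$. Substituting Proposition 2.1 into (2.3) therefore gives $\sup|\hat q_j^*-q_j^*-\Delta_j|\ll a$. The remaining bounds are three instances of (A.4).

- Take $j=0$ and $\varphi=1$. Since $\hat c-c-\mu_01\ll a$ by Proposition 2.1, we get $\hat c-c\ll a$.
- Take $\varphi(y)=K_n(\cdot,y_j)$ in the Sobolev space with norm $\|\phi\|^2=\int_0^1(\phi^2+h_1^2\phi'^2)$. Then $\sup\|\varphi\|\le Ch_1^{-1/2}$, and (2.5) follows by the Cauchy–Schwarz inequality.
- Take $\varphi(y)=\int_0^1\omega_n(x_j)K_n(x_j,y_j)\,dx_j$. Then $\sup|\varphi|\lesssim1$, and (2.6) follows.

Finally, deleting a bounded number of observations changes $\Psi_x$, $\hat f$ and $\hat f_{-j}$ by $\lesssim n^{-1/2}$. Deleting them from the outer averages in (2.3) changes those by $\lesssim(nh_1)^{-1}$. Both bounds are $\ll a$ and uniform in the deleted indices. Hence the same expansions hold for all leave-one-out versions. □

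### Proof of Proposition 3.1

A subgradient of (3.1) at $\beta_0+b$ is
$$\Psi(b)=\frac1n\sum_il(X_i)v(X_i)\big(1\{\mathcal E_i\le s_i\}-\alpha\big),\qquad s_i=t_i+R(X_i)+b^Tv(X_i).$$
We show that
$$\sup_{|b|\le r}|\Psi(b)-S-Bb|\ll a.\tag{A.5}$$

Partition $[0,1]^d$ into cubes of side $\eta\asymp h_1n^{-\varepsilon_0/2}$, and put $\tau=rn^{-\varepsilon_0/2}\ll a$. Let $\Omega$ be the union of the cubes that meet the slab $|y_u-x_u|\le2h_e\log^2n$. It is itself a slab of width $\lesssim h_e$. Write $\langle\phi\rangle=h_e^{-1}\int_\Omega\phi$. Let $w$ be the positive or negative part of a coordinate of $lv$, so that $w\lesssim h_e^{-1}1_\Omega$.

*Step 1: count the boxes.* A box is a set $T=I\times(k\tau,(k+1)\tau]$ contained in $\Omega\times[-\bar e,\bar e]$, where $I$ is a cube and $k$ is an integer. Put
$$\zeta=\max_T\big|\nu_n[h_e\eta^{-d}w1_T]\big|,\qquad \gamma_n=mh_en^{d\varepsilon_0}.$$
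By A5, $\gamma_n\ll n^{-\varepsilon_0}$. Since $d\le p$ and $(nh_e^p)^{-1}\asymp ah_e$, we have $m/(n\eta^d)\lesssim a\gamma_n$. Lemma 2, with $M=\eta^{-d}$ and $\sigma^2=\eta^{-d}\tau$, gives
$$\zeta\lesssim\sqrt{\frac\tau{n\eta^d}}+\sqrt{\frac mn}+\frac m{n\eta^d}\lesssim a\sqrt{\gamma_n}\ll an^{-\varepsilon_0/2}.$$

Call a function $\phi$ on $\Omega$ a *staircase* if it is constant on each cube and takes values in $\tau\mathbb Z$. If $|\phi|\le\bar e$, the function $\psi_{w,\phi}$ of Lemma 4 is a signed sum of $h_e\langle|\phi|\rangle/(\eta^d\tau)$ functions $w1_T$. Hence, for all such staircases at once,
$$|\nu_n\psi_{w,\phi}|\le\zeta\langle|\phi|\rangle/\tau.\tag{A.6}$$

*Step 2: enclose the shifts between staircases.* All bounds in this step are uniform in $|b|\le r$. Put
$$\Delta(y)=\sum_{j\ne u}\Delta_j(y_j),\qquad s=\Delta+R+b^Tv,\qquad \xi=\max_i|t_i-\Delta(X_i)|\ll a.$$
On $\Omega$, the function $R+b^Tv$ of $y_u$ is $\lesssim r$ and its derivative is $\lesssim r/h_e$. By (2.5) and the inequality $\sup|\Delta_j|\le\int(|\Delta_j|+|\Delta_j'|)$,
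$$\langle|s|\rangle\lesssim r,\qquad \sum_j\langle|\partial_js|\rangle\lesssim r/h_1,\qquad \sup_\Omega|s|\lesssim r/h_1.$$

Let $s^+$ be the least staircase above $s+\xi$, and let $s^-$ be the greatest staircase below $s-\xi$. Then $s^-(X_i)\le s_i\le s^+(X_i)$ whenever $X_i\in\Omega$. Since $s$ is a sum of univariate functions, its oscillation on a cube is at most the sum of their variations along the edges. Therefore
$$\langle s^+-s^-\rangle\le2(\xi+\tau)\langle1\rangle+\eta\sum_j\langle|\partial_js|\rangle\lesssim\xi+\tau\ll a.$$
It follows that $\langle|s^\pm|\rangle\lesssim r$. Also $\sup|s^\pm|\lesssim r/h_1\ll1$, so
$$\langle(s^\pm)^2\rangle\lesssim r^2/h_1\asymp ah_e^{p-1}n^{\varepsilon_0}\ll a.$$
By (A.6), $\nu_n\psi_{w,s^\pm}\lesssim\zeta r/\tau=\zeta n^{\varepsilon_0/2}\ll a$. Lemma 4, applied to each $w$, now gives
$$\sup_{|b|\le r}\big|\Psi(b)-S-Bb-P[lvg_0\Delta]\big|\ll a.$$

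*Step 3: average the pilot error.* We have
$$P[lvg_0\Delta]=\sum_{j\ne u}\int_0^1\omega_j\Delta_j,\qquad \omega_j(y_j)=\int lvg_0f\,dy_{-j}.$$
The last integral includes the coordinate $y_u$, so $\sup|\omega_j|\lesssim1$. By (2.6), $P[lvg_0\Delta]\lesssim n^{-1/2}\ll a$. This proves (A.5).

Lemma 2 with $M=\sigma^2=h_e^{-1}$, and the bound $R\lesssim a$ on $\Omega$, give $S\lesssim a\ll r$. The eigenvalues of $B$ are bounded below, as for $B_x$. Lemma 1 with $\delta=r$ completes the proof. □

### Proof of Theorem 3.2

The oracle estimator minimizes (3.1) with $t_i=0$. The two-step estimator minimizes it with
$$t_i=\sum_{j\ne u}(\hat q_j^*-q_j^*)(X_{i,j})-(d-2)(\hat c-c).$$
Proposition 3.1 applies to the first with $\Delta_j=0$, and to the second by Proposition 2.2. Both coefficient vectors thus differ from $\beta_0-B^{-1}S$ by $\ll a$, which proves (3.2). □

### Proof of Proposition 4.1

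Here $a\ll n^{-1/4}\asymp h_2\ll h_1\ll n^{-1/8}$. The function $J(x)=\int_0^1L_{1n}(x,y)\,dy$ takes values in $[1/2,1]$ and equals one on $[h_2,1-h_2]$. Moreover, $\mathbb E\hat f(y)=J(y_1)J(y_2)$ and $\mathbb E\hat f_{-2}(y_1)=J(y_1)$. By (A.3), $\sup_y|\hat F_2(y)-1/J(y_2)|\lesssim n^{-1/4}$. Lemma 2 then gives
$$\max_i|t_i-D(X_{i,2})|\lesssim n^{-1/4},\qquad D(x)=\int_0^1\frac{K_n(x,y)}{J(y)}\,dy-1\in[-1,1].$$

Let $D_0$ be defined like $D$, with $J$ replaced by one. Then $D_0\le0$, $\int D_0=-h_1\int|t|K(t)\,dt$ and $\int|D-D_0|\le2h_2$. With $\Phi$ the standard normal distribution function, it follows that
$$A:=\int_0^1\{1/2-\Phi(D)\}\quad\text{is positive and of exact order }h_1 .$$

For $|b|\le n^{-1/8}$, enclose $t_i+b^Tv(X_i)$ between the values at $X_i$ of $D+b'^Tv\pm\xi$. Here $b'$ lies on a grid of mesh $n^{-1}$ and $\xi\lesssim n^{-1/4}$ is nonrandom. Treat the positive and negative parts of $lv$ separately. Monotonicity of the indicator and Lemma 2, with $M=\sigma^2=h_e^{-1}$, give uniformly in $b$
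$$\Psi(b)-P\big[lv\{\Phi(D+b^Tv)-1/2\}\big]\lesssim n^{-1/4}.$$
By Taylor's formula and the symmetry of $K$, the expectation equals $-Ae_1+\tilde Bb+O(n^{-1/4})$, where
$$\tilde B=\Big(\int_0^1\Phi'(D)\Big)\,\mathrm{diag}\Big(1,\int t^2K(t)\,dt\Big).$$
Lemma 1 shows that $\hat q_1^e(1/2)\ge c_0h_1$ with probability tending to one. The same argument with $D=0$ gives $\hat q_1^{oracle}(1/2)\lesssim n^{-1/4}$. The claim follows because $h_1/a\to\infty$. □

## Appendix B

Conditions A1, A2 and A4 are in force throughout.

**Lemma 1.** *Let $\Psi(b)$ be a subgradient at $b$ of a convex function $G$ on a Euclidean space. Let $B$ be symmetric with eigenvalues at least $c_0>0$. Suppose that $|\Psi(b)-S-Bb|\le\xi$ for $|b|\le\delta$, where $\xi>0$ and $|S|+2\xi\le c_0\delta$. Then $G$ has a minimizer, and all its minimizers lie within $2\xi/c_0$ of $b^*=-B^{-1}S$.*

*Proof.* If $|b|=2\xi/c_0$, then $|b^*+b|\le\delta$ and $b^T\Psi(b^*+b)\ge c_0|b|^2-\xi|b|>0$. The subgradient inequality gives $G(b^*+tb)>G(b^*+b)$ for all $t>1$. □

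**Lemma 2.** *Consider a nonrandom family of at most $n^C$ functions $\psi(y,e)$, and put $\bar\psi(y)=\sup_e|\psi(y,e)|$. Suppose that $\bar\psi\lesssim M$, $\int\bar\psi\lesssim1$ and $P\psi^2\lesssim\sigma^2$, uniformly over the family. Then*
$$\max_\psi|\nu_n\psi|\lesssim\sqrt{\frac{\sigma^2+m}n}+\frac{mM}n.$$
*One may always take $\sigma^2=M$. The conclusion also holds for a family $\psi_x$ indexed by a unit cube, provided that $\sup|\psi_x-\psi_{x'}|\le n^C|x-x'|$.*

*Proof.* Cut the sample into consecutive blocks of length $m$, the last possibly shorter. Apply the definition of $\pi$ once per block. The joint law of the odd blocks is then within $(n/m)\pi(m)=O(1/m)$ in total variation of the product of their laws. The same holds for the even blocks. This error is incurred once for the whole family, so we may treat each of the two collections as independent.

By A4, $\mathbb E|\psi(Z_i)\psi(Z_{i'})|\le C(\int\bar\psi)^2\lesssim1$ for $i\ne i'$. A centered block sum is thus $\lesssim mM$ and has variance $\lesssim m(\sigma^2+m)$.

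Bernstein's inequality states that a sum of independent centered variables, bounded by $A$ and with total variance $W$, exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2W+2At/3)\}$. Use it with $A\lesssim mM$ and $W\lesssim n(\sigma^2+m)$, and take a union bound. For a Lipschitz family, pass to a grid of mesh $n^{-C-1}$. □

**Lemma 3.** *Let $\chi(z)$ and $H(z,z')$ take values in the unit ball of a separable Hilbert space, with $PH(z,\cdot)=PH(\cdot,z)=0$ for all $z$. Then*
$$\mathbb E\|\nu_n\chi\|^2\le C/n,\qquad \mathbb E\Big\|\sum_{i,i'}H(Z_i,Z_{i'})\Big\|^2\le Cn^2.$$

*Proof.* Consider two groups of observations, one at least $k$ time steps before the other. Making them independent changes the mean of a function bounded by one by at most $2\pi(k)$. The first bound follows by expanding the square, since $\sum_k\pi(k)<\infty$.

For the second bound, expand the square into inner products involving four indices. Order them as $i_1\le i_2\le i_3\le i_4$, and let $k=\max(i_2-i_1,i_4-i_3)$. If $k\ge1$, replace the extreme observation that attains this gap by an independent copy. The mean becomes zero, so the original mean is at most $2\pi(k)$ in absolute value. At most $24n^2(2k+1)$ quadruples have a given $k\ge0$, and $\sum_kk\pi(k)<\infty$. □

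**Lemma 4.** *Put $\psi_{w,s}(y,e)=w(y)(1\{e\le s(y)\}-1\{e\le0\})$, where $w\ge0$. Suppose that $-\bar e\le s^-\le s\le s^+\le\bar e$ on $\{w>0\}$, and that $s^-(X_i)\le s_i\le s^+(X_i)$ whenever $w(X_i)>0$. Then*
$$\begin{aligned}
&\Big|\frac1n\sum_iw(X_i)\big(1\{\mathcal E_i\le s_i\}-1\{\mathcal E_i\le0\}\big)-P[wg_0s]\Big|\\
&\qquad\le\max_\pm|\nu_n\psi_{w,s^\pm}|+C\int w\,\big\{s^+-s^-+(s^+)^2+(s^-)^2\big\}.
\end{aligned}$$
*This holds for every sample, so the functions may depend on the data.*

*Proof.* The average lies between $P_n\psi_{w,s^-}$ and $P_n\psi_{w,s^+}$. By A2, $|P\psi_{w,s^\pm}-P[wg_0s^\pm]|\le C\int w(s^\pm)^2$. Finally, $|P[wg_0(s^\pm-s)]|\le C\int w(s^+-s^-)$. □
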